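# Designs on which structural M-estimators inherit consistency from their parents

Claude

*Autonomous unpublished manuscript*

*Abstract.* In a pseudolinear model with independent observations $Y_i\sim F_{u(z_i^t\beta_0)}$, a loss $\varrho$ and a function $\tau$ define a real "parent" M-estimator and an M-estimator of $\beta_0\in\mathbb R^p$. We determine all bounded sequences of nonrandom regressors on which identifiability in the parent model always implies weak consistency of the structural estimator. Here "always" refers to all continuous unimodal losses, all continuous strictly monotone $\tau$ and $u$, and all weakly continuous families in which the $q$-th power of the loss is locally uniformly integrable, $1\le q\le2$. The condition is combinatorial. Suppose that a fixed fraction of the regressors lies off every hyperplane through the origin. Then the condition says that at least a constant multiple of $n^{1/q}$ of the first $n$ regressors keep a fixed distance from each such hyperplane. For these designs the nondegeneracy condition of Liese and Vajda therefore cannot be weakened under their first moment assumption. Under second moments the threshold drops to $\sqrt n$, and it drops no further for bounded losses in linear regression.

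*Keywords*: M-estimator, pseudolinear model, consistency, nonrandom design

*MSC 2020*: 62F12, 62F35, 62J02

## 1. Introduction

Let $\mathscr F=\{F_\theta:\theta\in\Theta\}$ be a family of distributions on $\mathbb R$ indexed by an open interval. Given functions $\varrho$ and $\tau$, the parameter of a sample from $F_{\theta_0}$ can be estimated by minimizing $\sum\varrho(Y_i-\tau(\theta))$. This is the *parent estimator* of Liese and Vajda [9]. Its identifiability condition concerns $M^*_{\theta_0}(\theta)=\int\varrho(y-\tau(\theta))\,dF_{\theta_0}(y)$:

**(A)** $\displaystyle\inf_{|\theta-\theta_0|>\varepsilon}M^*_{\theta_0}(\theta)>M^*_{\theta_0}(\theta_0)$ for all $\theta_0\in\Theta$ and $\varepsilon>0$.

A *pseudolinear model* has independent observations $Y_i\sim F_{u(z_i^t\beta_0)}$, where $u:\mathbb R\to\Theta$ and the *design* $z_1,z_2,\ldots\in\mathbb R^p$ is nonrandom. Put $\varphi=\tau\circ u$. By an *M-estimator* we mean any measurable sequence $\hat\beta_n$ with

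$$L_n(\hat\beta_n)\le\inf_{\beta\in\mathbb R^p}L_n(\beta)+1,\qquad L_n(\beta)=\sum_{i=1}^n\varrho\big(Y_i-\varphi(z_i^t\beta)\big).\tag{1}$$

The tolerance guarantees existence, and exact minimizers are included. The estimator is *consistent* if $\hat\beta_n\to\beta_0$ in probability for every $\beta_0$.

The method of [9] carries consistency from the parent model to the pseudolinear model without any smoothness of $\varrho,\tau,u$ or $\mathscr F$. The price is paid by the design. Its empirical distributions must converge to a measure $\mu$. In the main corollaries $\mu$ must not be concentrated on a hyperplane through the origin, and for bounded losses it must vanish on all such hyperplanes. We ask how much of this is needed.

We call a design *$q$-universal* if (A) implies the consistency of all M-estimators (1) under the continuity and monotonicity assumptions of [9] and a $q$-th moment condition on the loss. The precise list is in Section 2, and $q=1$ is the moment condition of [9]. For $1\le q\le2$ we characterize the bounded $q$-universal designs (Theorems 1 and 2). For regressors in general position the answer is

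$$\liminf_{n\to\infty}\ n^{-1/q}\inf_{\|h\|=1}\#\{i\le n:|z_i^th|>\delta\}>0\quad\text{for some }\delta>0.\tag{2}$$

Other designs can be universal with fewer informative regressors, because they nearly split into independent subproblems. Condition (D2) below says exactly how nearly. For every design that violates the conditions we construct a linear regression model in which (A) holds and no M-estimator is consistent. If $q=2$, its loss is bounded. Necessity refers to the whole class of models: a particular smooth model may behave well on many more designs.

For linear least squares with i.i.d. errors of finite positive variance, the exact design condition is divergence of the smallest eigenvalue of $\sum z_iz_i^t$ (Drygas [4]). Yohai and Maronna [16] proved that it suffices for regular M-estimators with monotone scores. Necessary and sufficient conditions in nonlinear and nonparametric least squares were studied by Wu [15] and by van de Geer and Wegkamp [13]. These results use quadratic growth of the expected loss, which (A) does not provide.

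For general nonconvex losses, the results known to us require a positive fraction of informative regressors. This applies to Liese and Vajda [8], Berlinet, Liese and Vajda [1], and the recent theory of Bücher, Segers and Staud [2], where identifiability is imposed on a limit of $L_n/n$. It also applies to the work on bounded losses of Fasano et al. [5] and Smucler [12]. In our setting the limit of $L_n/n$ may be constant or may not exist. The closest precedent for a $\sqrt n$ threshold is the criterion of Mizera and Wellner [10] for the median of independent, not identically distributed variables.

## 2. Regularity conditions

Fix $q\in[1,2]$. Where possible we keep the labels of [9].

**(E1+)** The loss $\varrho\ge0$ is continuous, vanishes at $0$, and is monotone on each of the two half-lines.

**(E2), (M2)** The functions $\tau:\mathbb R\to\mathbb R$ and $u:\mathbb R\to\Theta$ are continuous and strictly monotone.

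**(M1)** The map $\theta\mapsto F_\theta$ is weakly continuous.

**(EM$_q$)** For all $t\in\mathbb R$ and compact $\Theta_0\subset\Theta$,
$$\lim_{N\to\infty}\sup_{\theta\in\Theta_0}\int_{|y|>N}\varrho(y-t)^q\,dF_\theta(y)=0 .$$

A model $(\varrho,\tau,u,\mathscr F)$ is *$q$-regular* if it satisfies these conditions and (A). Thus a design is $q$-universal if every M-estimator is consistent in every $q$-regular model. For bounded $\varrho$, (EM$_q$) follows from (M1).

The further condition (EM2) of [9] asks that $\varrho(\infty)=\varrho(-\infty)>M^*_{\theta_0}(\theta_0)$. We do not need it in Theorem 1, and the models of Theorem 2 satisfy it.

All designs are bounded. After rescaling we may assume $\|z_i\|\le1$. For $f,g,h\in\mathbb R^p$ put

$$S_n(g)=\{i\le n:z_i^tg\ne0\},\qquad N_n(h,\delta)=\#\{i\le n:|z_i^th|>\delta\},$$
$$c_n(g,f)=|S_n(g)|^{1/q}+|S_n(g)\cap S_n(f)|,\qquad d_n=\min_{g\ne0}|S_n(g)| .$$

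The design conditions are as follows.

**(D1)** No proper subspace of $\mathbb R^p$ contains $z_i$ for all but finitely many $i$.

**(D2)** There exist $\delta,C>0$ such that, for all large $n$, every unit vector $h$ can be written as $h=g+f$ with
$$\|f\|\le\tfrac12\quad\text{and}\quad c_n(g,f)\le C\,N_n(h,\delta).$$

To interpret (D2), compare a false value $\beta_0+h$ with the better value $\beta_0+f$. Only observations in $S_n(g)$ take part in the comparison, and they produce noise on the scale $|S_n(g)|^{1/q}$. Those which also lie in $S_n(f)$ may produce a bias. Both effects must be paid for by the $N_n(h,\delta)$ observations that clearly contradict $\beta_0+h$.

We need two facts about designs. The first uses a greedy basis, as in the study of supports of linear codes (cf. Wei [14]).

**Lemma 1.** *For each $n$ there are sets $I_1\subset\dots\subset I_p\subset\{1,\dots,n\}$ with $|I_1|=d_n$ such that every $g\neq0$ satisfies*
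$$S_n(g)\subset I_l,\qquad|I_l|\le p\,|S_n(g)|\tag{3}$$
*for some $l$. Under* (D1), $d_n\to\infty$.

Proof. Choose successively $g_l\notin\operatorname{span}(g_1,\dots,g_{l-1})$ with minimal $|S_n(g_l)|$, and put $I_l=S_n(g_1)\cup\dots\cup S_n(g_l)$. Let $l$ be the least index with $g\in\operatorname{span}(g_1,\dots,g_l)$. Then $S_n(g)\subset I_l$ and $|S_n(g_k)|\le|S_n(g)|$ for $k\le l$, which gives (3).

Under (D1) the design contains infinitely many disjoint finite blocks spanning $\mathbb R^p$. Each block contains a regressor not orthogonal to $g$. □

The second fact is that (D2) improves itself. The remainder $f$ can be made arbitrarily small compared with the constants.

**Lemma 2.** *Assume* (D2), *and let $\varepsilon_1,\varepsilon_2,\ldots$ be positive numbers. There is $k_0$ with the following property. For every $n\ge k_0$ and $h\in\mathbb R^p$ there exist $k\le k_0$ and a decomposition $h=g+f$ such that*
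$$\|f\|\le\varepsilon_k,\qquad c_n(g,f)\le k\,N_n(h,1/k).\tag{4}$$

Proof. (I) Suppose not. Then for each $j$ there are $n_j\ge j$ and $h_j$ for which (4) is impossible for all $k\le j$. Fix a free ultrafilter on the indices $j$. All objects below are sequences in $j$. Limits are taken along the ultrafilter, and relations are meant to hold on one of its sets. We omit the subscripts $j$ and $n_j$.

Call a nonnegative sequence *small* if it is at most $kN(h,1/k)$ for some fixed $k$. Finite sums of small sequences are small. Call $f$ *admissible* if $c(h-f,f)$ is small. By the choice of $h$, every admissible $f$ has $\lim\|f\|\in(0,\infty]$.

For a subspace $V$ write $S(V)=\bigcup_{g\in V}S(g)$. Choose $V$ of maximal dimension such that $|S(V)|$ is small, and let $\Pi$ be the orthogonal projection onto $V$. By maximality, $|S(g)|$ is not small if $g\notin V$.

(II) The vector $f_1=h-\Pi h$ is admissible and orthogonal to $V$. Suppose that $f_\nu$ has these two properties. By (D2), applied to $f_\nu/\|f_\nu\|$, we can write $f_\nu=g_\nu+e_\nu$ with $\|e_\nu\|\le\|f_\nu\|/2$ and
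$$c(g_\nu,e_\nu)\le CN(f_\nu,\delta\|f_\nu\|)\le C\big[N(h,\delta\|f_\nu\|)+|S(h-f_\nu)\cap S(f_\nu)|\big].$$
The right-hand side is small, since $f_\nu$ is admissible and $\lim\|f_\nu\|>0$. Also $g_\nu\notin V$, since $f_\nu\perp V$ and $\|f_\nu-g_\nu\|<\|f_\nu\|$. Put
$$f_{\nu+1}=e_\nu-\Pi e_\nu,\qquad E_\nu=S(V)\cup\bigcup_{\mu\le\nu}\big(S(g_\mu)\cap S(e_\mu)\big).$$
Then $|E_\nu|$ is small. By induction, for $i\notin E_\nu$,
$$z_i^th=z_i^tg_1+\dots+z_i^tg_\nu+z_i^tf_{\nu+1},$$
with at most one nonzero term on the right. Hence $S(h-f_{\nu+1})$ lies in $E_\nu\cup\bigcup_{\mu\le\nu}S(g_\mu)$ and meets $S(f_{\nu+1})$ only in $E_\nu$. So $f_{\nu+1}$ is admissible, and the construction continues.

(III) The sets $S(g_\nu)\setminus E_{p+1}$, $1\le\nu\le p+1$, are disjoint. They are nonempty because $|S(g_\nu)|$ is not small. Thus $g_1,\dots,g_{p+1}$ are linearly independent in $\mathbb R^p$, a contradiction. □

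## 3. Consequences of parent identifiability

In this section a $q$-regular model, a design and $\beta_0$ are fixed. Put $v_i=z_i^t\beta_0$ and
$$R_i(t)=\varrho(Y_i-\varphi(v_i+t))-\varrho(Y_i-\varphi(v_i)).$$
We replace $R_i$ by a minorant with an integrable envelope. This makes it unnecessary to localize the estimator in a compact set.

**Lemma 3.** *There are independent random functions $X_i\le R_i$, equal to $R_i$ on $[-1,1]$, with the following properties.*

(i) *$X_i=X_i^++X_i^-$, where the $X_i^\pm$ are determined by $Y_i$, continuous, monotone and zero at $0$. The variables $\sup_t|X_i^\pm(t)|^q$ are uniformly integrable.*

(ii) $\omega(\delta):=\sup_{i,\pm}\big(E\sup_{|t|\le\delta}|X_i^\pm(t)|^q\big)^{1/q}\to0$ *as* $\delta\downarrow0$.

(iii) $\Delta(\delta):=\inf_i\inf_{|t|\ge\delta}EX_i(t)>0$ *for all* $\delta>0$.

Proof. Let $J=[-\|\beta_0\|,\|\beta_0\|]$, let $s$ be the maximum of $|\varphi|$ on $J+[-1,1]$, and put $H(y)=\varrho(y-s)+\varrho(y+s)$. Then $\varrho(y-x)\le H(y)$ for $|x|\le s$. The laws $F_{u(v)}$, $v\in J$, are tight, and $H^q$ is uniformly integrable under them.

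Extend $\varphi$ and $\varrho$ to $\pm\infty$ by their limits. For $0\le T\le\infty$ and $(v,t)\in J\times[-\infty,\infty]$ define
$$D_T(v,t)=\int\Big[\min\{\varrho(y-\varphi(v+t)),\,T+H(y)\}-\varrho(y-\varphi(v))\Big]dF_{u(v)}(y).$$
For finite $T$ this function is continuous, by (M1) and uniform integrability. It increases to $D_\infty$ as $T\to\infty$, and equals $D_\infty$ for $|t|\le1$.

By (A), $D_\infty(v,t)>0$ for finite $t\ne0$. This is also true for $t=\infty$. Indeed, for $t\geq0$,
$$\varrho(y-\varphi(v+t))\le\varrho(y-\varphi(v))+\varrho(y-\varphi(\infty)).$$
So either $D_\infty(v,\infty)=\infty$, or dominated convergence and (A) apply. The case $t=-\infty$ is the same.

The increasing open sets $\{D_T>0\}$, $T<\infty$, therefore cover the compact set $\{|t|\ge1\}$. Hence for some finite $T$ we have $D_T(v,t)>0$ whenever $t\ne0$.

With this $T$, and with $\varrho_+(y)=\varrho(\max\{y,0\})$ and $\varrho_-(y)=\varrho(\min\{y,0\})$, put
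$$X_i^\pm(t)=\min\{\varrho_\pm(Y_i-\varphi(v_i+t)),\,T+H(Y_i)\}-\varrho_\pm(Y_i-\varphi(v_i)).$$
Then $|X_i^\pm|\le T+H(Y_i)$, which gives (i). Property (ii) follows from tightness, uniform integrability and uniform continuity on compact sets. Finally $EX_i(t)=D_T(v_i,t)$, so (iii) follows by compactness. □

For a finite index set $I$ write
$$Z_I(h)=\sum_{i\in I}\big[X_i(z_i^th)-EX_i(z_i^th)\big],\qquad N_I(h,\delta)=\#\{i\in I:|z_i^th|>\delta\}.$$
From now on $K=K(p)$ is the constant of Proposition 1 in the Appendix.

**Lemma 4.** *Let $\varepsilon>0$. For every sufficiently small $\delta>0$ and every $\eta>0$ there is $m_0$ such that*
$$E\sup_h\big(|Z_I(h)|-\eta N_I(h,\delta)\big)\le\varepsilon|I|^{1/q}\qquad\text{whenever }|I|\ge m_0.$$
*The supremum is nonnegative.*

Proof. Nonnegativity follows by taking $h=0$. Let $\bar t$ be the point of $[-\delta,\delta]$ nearest to $t$. Both $X_i^\pm(\bar t)$ and $X_i^\pm(t)-X_i^\pm(\bar t)$ are monotone in $t$. Split the second function according to whether $H_i^\pm=\sup|X_i^\pm|$ exceeds a level $B$.

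Apply Proposition 1(a) to the first function and to the part with $H_i^\pm>B$. Apply Proposition 1(b), with $\eta/2$, to the remaining part. The expectation is then at most
$$2K\Big[\omega(\delta)+\sup_{i,\pm}\big(E(H_i^\pm)^q1\{H_i^\pm>B\}\big)^{1/q}\Big]|I|^{1/q}+4KB^2\eta^{-1}\log(|I|+1).$$
Take $\delta$ small, then $B$ large, then $m_0$ large. □

## 4. Main results

**Theorem 1.** *Let $1\le q\le2$. A bounded design satisfying* (D1) *and* (D2) *is $q$-universal.*

Proof. (I) Fix a $q$-regular model, $\beta_0$, and $r,\alpha>0$. Write $\Delta_k=\Delta(1/k)$. For each $k$ take $\delta_k\le1/k$ for which Lemma 4 holds with $\varepsilon=\alpha2^{-k}\Delta_k/(16p^2k)$. Choose $\varepsilon_k>0$ with
$$\varepsilon_k\le\min\{\delta_k,r/2\},\qquad 2\omega(\varepsilon_k)\le\Delta_k/(8k).$$
Let $k_0$ be given by Lemma 2.

Since $|I_l|\ge d_n\to\infty$, Lemma 4 and Markov's inequality apply for large $n$. With probability at least $1-\alpha$,
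$$|Z_{I_l}(x)|\le\tfrac12\Delta(\delta_k)N_n(x,\delta_k)+\frac{\Delta_k}{16pk}|I_l|^{1/q}\tag{5}$$
for all $x\in\mathbb R^p$, $k\le k_0$ and $l\le p$.

(II) Assume (5), and let $\|h\|\ge r$. Take $k,g,f$ as in (4), and put $N=N_n(h,1/k)$. Since $g\neq0$, there is $I=I_l$ satisfying (3). Then $|I|^{1/q}\le pkN$.

Terms with $i\notin S_n(g)$ cancel in the difference of the criteria, and $|z_i^tf|\le1$. Therefore
$$L_n(\beta_0+h)-L_n(\beta_0+f)\ge\sum_{i\in S_n(g)}EX_i(z_i^th)-\sum_{i\in S_n(g)\cap S_n(f)}EX_i(z_i^tf)+Z_I(h)-Z_I(f).$$
Every $i$ with $|z_i^th|>\delta_k$ belongs to $S_n(g)$. So the first sum is at least
$$\tfrac12\Delta_kN+\tfrac12\Delta(\delta_k)N_n(h,\delta_k).$$
The second sum is at most $2\omega(\varepsilon_k)kN\le\Delta_kN/8$. Since $N_n(f,\delta_k)=0$, (5) gives
$$|Z_I(h)|+|Z_I(f)|\le\tfrac12\Delta(\delta_k)N_n(h,\delta_k)+\Delta_kN/8 .$$
Consequently
$$L_n(\beta_0+h)-L_n(\beta_0+f)\ge\frac{\Delta_kN}4\ge\frac{\Delta_{k_0}\,d_n^{1/q}}{4k_0}.$$
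For large $n$ the last expression exceeds $1$. By (1), $\|\hat\beta_n-\beta_0\|<r$ with probability at least $1-\alpha$. □

For the converse we give the loss steep steps, as in Chernoff's estimator of the mode [3]. We choose the errors so that, on average, such a step cannot distinguish $\beta_0$ from $\beta_0+h$. Ties in the expected loss were used to produce inconsistency by Freedman and Diaconis [6]. Here (A) must hold, so each tie is confined to one component of the error law and acts at one sample size.

The main difficulty is that $\beta_0+h$ has to beat all points near $\beta_0$ at once. The next lemma achieves this after a change of measure of bounded cost.

Fix $n$ with $d_n\ge1$, a vector $h$ and $\pi\in(0,1]$, and put $t_i=z_i^th$. Let $\chi_i,\xi_i\in\{0,1\}$ and $\sigma_i\in\{-1,1\}$ be independent, with
$$P(\chi_i=1)=\pi,\qquad P(\sigma_i=1)=\tfrac12,\qquad P(\xi_i=1)=\tfrac12(1+\vartheta_i).$$
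Define
$$U(f)=\sum_{i=1}^n\chi_i\Big[1\{\sigma_i(z_i^tf-\xi_it_i)>0\}-1\{\sigma_i(t_i-\xi_it_i)>0\}\Big],\qquad a=4p(10pK+1).$$

**Lemma 5.** *One can choose $\vartheta_i\in[0,1]$ with $\pi\sum\vartheta_i^2\le pa^2$ so that the following holds with probability at least $0.9$. For all $f\ne h$ we have $U(f)\ge0$. If moreover $\pi|S_n(h-f)|>a^2$, then*
$$U(f)\ge\sqrt{\pi|S_n(h-f)|}+\tfrac\pi4\,|S_n(h-f)\cap S_n(f)|.\tag{6}$$

Proof. For $i\in I_l\setminus I_{l-1}$, where $I_0=\emptyset$, put $\vartheta_i=\min\{1,a(\pi|I_l|)^{-1/2}\}$. Put $\vartheta_i=0$ outside $I_p$. Then $\pi\sum\vartheta_i^2\le pa^2$.

The $i$-th summand of $U$ is monotone in $z_i^tf$ and bounded in absolute value by $\chi_i$. Apply Proposition 1(a) with exponent $2$. With probability at least $0.9$, for all $l$ and $f$, the sum over $I_l$ differs from its mean by at most $10pK\sqrt{\pi|I_l|}$.

Let $g=h-f$ and take $l$ as in (3). The summands with $i\notin S_n(g)$ vanish. If $\pi|I_l|\le a^2$, then $\xi_i=1$ on $I_l$, and all summands are nonnegative.

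Suppose that $\pi|I_l|>a^2$. For $i\in S_n(g)$ the mean of the $i$-th summand is
$$\frac\pi4\Big[1+\vartheta_i+(1-\vartheta_i)\big(1\{z_i^tf\ne0\}-1\{t_i\ne0\}\big)\Big]\ge\frac\pi4\big[\vartheta_i+1\{z_i^tf\ne0\}\big].$$
Here $\vartheta_i\ge a(\pi|I_l|)^{-1/2}$ and $|S_n(g)|\ge|I_l|/p$. Thus
$$U(f)\ge\Big(\frac a{4p}-10pK\Big)\sqrt{\pi|I_l|}+\frac\pi4|S_n(g)\cap S_n(f)|,$$
which implies (6). □

**Theorem 2.** *Let $1\le q\le2$, and let a bounded design violate* (D1) *or* (D2). *Then there is a $q$-regular model with $\tau(x)=u(x)=x$, satisfying also* (EM2), *in which no M-estimator is consistent. If $q=2$, the loss can be taken bounded.*

Proof. (I) Suppose that (D1) fails, so that some $g\ne0$ is orthogonal to all but finitely many $z_i$. Take $\varrho(y)=\min\{y^2,1\}$ and $F_\theta=N(\theta,1)$. The laws of $(Y_1,Y_2,\dots)$ under the parameters $0$ and $g$ are mutually absolutely continuous. Hence no estimator is consistent at both.

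From now on (D1) holds and (D2) fails. Choose $\beta_0$ so that distinct regressors have distinct values $z_i^t\beta_0$. This excludes only countably many hyperplanes.

(II) *Choice of constants.* We proceed in stages $j=1,2,\dots$, starting from $n_0=\kappa_0=1$. Stage $j$ produces a sample size $n_j$, a unit vector $h_j$, a width $\kappa_j$, and heights $A_\nu$ and probabilities $\pi_\nu$ for $\nu=2j-1,2j$. At stage $j$ put
$$B=1+\sum_{\nu\le2j-2}A_\nu,\qquad w=\frac{2^{-j}}{200a^2B^2n_{j-1}},\qquad\delta_j=\frac{\kappa_{j-1}}2 .$$
Condition (D2) fails with $\delta=\delta_j$ and $C=32B/w^2$. So for arbitrarily large $n$ there is a unit vector $h$ such that
$$M:=\tfrac12\min_{\|f\|\le1/2}c_n(h-f,f)>16Bb/w^2,\qquad\text{where }b=N_n(h,\delta_j).$$
Also $M\ge d_n^{1/q}/2\to\infty$. Fix such $n=n_j>n_{j-1}$ and $h=h_j$, with $n$ so large that
$$w^2M/8>Bb+2,\qquad wM\ge B,\qquad2a^2M^{-q}\le w,\tag{7}$$
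$$wm>a^2,\qquad80pKB^2w^{-2}\log(pm+1)\le\tfrac12w^{3/2}\sqrt m\qquad\text{for all }m\ge d_n.\tag{8}$$
Set $A_{2j-1}=\pi_{2j-1}=w$. If $q<2$, set $A_{2j}=wM$ and $\pi_{2j}=2a^2M^{-q}$. If $q=2$, set $A_{2j}=\pi_{2j}=0$. Stage $j$ contributes at most $4wB^2+18a^2w$ to the following series, so
$$\sum_\nu\pi_\nu(1+A_1+\dots+A_\nu)^q<\tfrac14.\tag{9}$$

Write $t_{ji}=z_i^th_j$ for $i\le n_j$. Choose $\kappa_j\in(0,\delta_j]$ so small that two conditions hold. First, every nonzero $t_{ji}$ has $|t_{ji}|\ge4\kappa_j$. Second, for each $f$ with $\|f\|\le\frac12$ there is $f^*$ with $\|f^*\|\le\frac12$, $\|f^*-f\|\le\delta_j$, and
$$\sigma(z_i^tf^*-s)>0\ \Longrightarrow\ \sigma(z_i^tf-s)>2\kappa_j\tag{10}$$
for all $i\le n_j$, $\sigma=\pm1$ and $s\in\{0,t_{ji}\}$.

To see that this is possible, consider any subfamily of the finitely many constraints $\sigma(z_i^tx-s)\le0$. Relax their right-hand sides to $2\kappa$. The solution sets in the ball $\|x\|\le\frac12$ are compact and decrease, as $\kappa\downarrow0$, to the exact solution set. For small $\kappa$, every relaxed solution is therefore within $\delta_j$ of an exact one. Apply this to the subfamily whose relaxations $f$ satisfies.

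(III) *The model.* Let $\psi(x)=\min\{1,(x-1)^+\}$. Let $\varrho_0$ be even, continuous and strictly increasing on $[0,1]$, with $\varrho_0(0)=0$, $\varrho_0(\delta_j)=1/n_j$, and $\varrho_0=1$ on $[1,\infty)$. Define
$$\varrho(y)=\varrho_0(y)+\sum_{\nu\ge1}A_\nu\,\psi\big((|y|-10^\nu)/\kappa_{\lceil\nu/2\rceil}\big).$$
This loss satisfies (E1+), and it is bounded if $q=2$.

For $\theta\in\mathbb R$ let $F_\theta$ be the law of $\theta+e$, where $e$ is generated as follows. Draw a *label* $\nu\ge1$ with probability $\pi_\nu$, or the label $0$ with the remaining probability, which exceeds $\frac34$. For label $0$ put $e=0$. For a label $\nu$ of stage $j$ put
$$e=\xi t-\sigma10^\nu .$$
Here $\xi,\sigma,t$ are independent, and $\xi\in\{0,1\}$ and $\sigma\in\{-1,1\}$ are uniform. If $\theta=z_i^t\beta_0$ with $i\le n_j$, then $t=t_{ji}$; this is unambiguous by the choice of $\beta_0$. Between neighbouring such values of $\theta$ the law of $t$ is interpolated linearly. Beyond the extreme ones it is constant. Thus (M1) holds.

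For fixed $x$ and all large labels $\nu$ we have $\varrho(e-x)\le1+A_1+\dots+A_\nu$. For $x=0$ this holds for all labels. So (9) gives (EM$_q$), and also $E\varrho(e)<\frac14$, which implies (EM2).

For $|x|\le1$ and a label $\nu$ of stage $j$,
$$\varrho(e-x)-\varrho(e)=A_\nu\big[\psi(\sigma(x-\xi t)/\kappa_j)-\psi(-\sigma\xi t/\kappa_j)\big].\tag{11}$$
Recall that $t=0$ or $|t|\ge4\kappa_j$. Hence the right-hand side, which is monotone in $x$, vanishes for $|x|\le\kappa_j$. Its mean over $\xi$ and $\sigma$ is
$$\tfrac14A_\nu\big[\psi(|x|/\kappa_j)+\psi(|x-t|/\kappa_j)-\psi(|t|/\kappa_j)\big]\ge0.\tag{12}$$
It follows that $E\varrho(e-x)-E\varrho(e)\ge\frac34\varrho_0(x)$ for $|x|\le1$. For $|x|\ge1$ the difference is at least $\frac34-\frac14$. This proves (A).

(IV) *A change of measure.* Fix $j$, and use the notation $n,h,B,w,M,b$ of that stage. Call $i\le n$ *ordinary* if $|t_{ji}|\le\delta_j$. Exactly $b$ indices are not ordinary.

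Let $P$ be the law of the first $n$ errors, together with their labels and auxiliary variables, under $\beta_0$. Define $\tilde P$ by changing only the conditional law of $\xi_i$ given a label $\nu\in\{2j-1,2j\}$. We use the biases from Lemma 5 with $\pi=\pi_\nu$. Then
$$E_P\Big(\frac{d\tilde P}{dP}\Big)^2=\prod_{i\le n}\Big(1+\sum_{\nu=2j-1}^{2j}\pi_\nu\vartheta_{i\nu}^2\Big)\le e^{2pa^2}.\tag{13}$$

Let $U_\nu$ be the sum in Lemma 5, with $\chi_i$ the indicator of label $\nu$. Let $W_i(x)$ be the right-hand side of (11) if the label of $i$ belongs to an earlier stage, and $0$ otherwise. The functions $W_i$ are independent, monotone, bounded by $B$, and zero on $[-2\delta_j,2\delta_j]$. By (12) their means are nonnegative.

With $\tilde P$-probability at least $\frac12$ the following three statements all hold.

(α) No $i\le n$ has a label of a later stage.

(β) The conclusions of Lemma 5 hold for $U_{2j-1}$, and also for $U_{2j}$ if $q<2$.

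(γ) For all $l\le p$ and all $f$, with $I_l'$ the set of ordinary indices in $I_l$,
$$\sum_{i\in I_l'}W_i(z_i^tf)\ge-\frac{w^2}8N_{I_l'}(f,2\delta_j)-80pKB^2w^{-2}\log(|I_l|+1).$$

Indeed, (α) fails with probability at most $0.01$, by the choice of $w$ at the later stages. Statement (β) fails with probability at most $0.2$. Statement (γ) fails with probability at most $0.1$, by Proposition 1(b) with $\eta=w^2/8$.

(V) *Comparison of the criteria.* Assume (α)–(γ), and let $\|f\|\le\frac12$. Take $f^*$ as in (10), and put
$$g=h-f^*,\qquad m=|S_n(g)|,\qquad m'=|S_n(g)\cap S_n(f^*)| .$$
Choose $I_l$ for $g$ as in (3). We split $L_n(\beta_0+f)-L_n(\beta_0+h)$ into four groups of terms.

- Indices with a label of stage $j$ contribute at least $wU_{2j-1}(f^*)+A_{2j}U_{2j}(f^*)$, by (10) and (11).
- Other indices that are not ordinary contribute at least $-Bb$.
- Ordinary indices with label $0$ contribute at least $-n\varrho_0(\delta_j)=-1$.
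- Ordinary indices with an earlier label contribute $W_i(z_i^tf)$.

An ordinary $i$ with $|z_i^tf|>2\delta_j$ has $|z_i^tf^*|>\delta_j\ge|t_{ji}|$. It therefore lies in $S_n(g)\cap S_n(f^*)\subset I_l$. By (γ) and (8), the fourth group contributes at least $-w^2m'/8-\frac12w^{3/2}\sqrt m$. Applying (6) to $U_{2j-1}$, we obtain
$$L_n(\beta_0+f)-L_n(\beta_0+h)\ge\tfrac12w^{3/2}\sqrt m+\tfrac18w^2m'+A_{2j}U_{2j}(f^*)-Bb-1 .$$

The first three terms are nonnegative, and one of them is at least $w^2M/8$. To see this, note that $m'\ge M$ or $m\ge M^q$, by the definition of $M$. If $m'\ge M$, use the second term. If $m\ge M^q$ and $q=2$, use the first. If $m\ge M^q$ and $q<2$, then $\pi_{2j}m>a^2$, so $U_{2j}(f^*)\ge1$ and the third term is at least $wM$.

By (7), the difference of the criteria exceeds $1$ for all $\|f\|\le\frac12$. So every M-estimator has $\|\hat\beta_n-\beta_0\|>\frac12$. The Cauchy–Schwarz inequality and (13) now give
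$$P\big(\|\hat\beta_{n_j}-\beta_0\|>\tfrac12\big)\ge\tfrac14e^{-2pa^2}\qquad\text{for all }j.\qquad\square$$

**Corollary 1.** *For $1\le q\le2$, a bounded design is $q$-universal if and only if it satisfies* (D1) *and* (D2). *For $q=2$ the same designs are obtained if only bounded losses and $\tau(x)=u(x)=x$ are admitted.*

In particular, moments of order higher than two do not enlarge the class of universal designs.

**Corollary 2.** *Let the design be bounded and $1\le q\le2$. Condition* (2) *is sufficient for $q$-universality. It is also necessary if $\liminf d_n/n>0$. If the empirical distributions of the design converge weakly to $\mu$, then* (2) *with $q=1$ is equivalent to*
$$\mu(z:z^th=0)<1\quad\text{for all }h\ne0.\tag{14}$$

Proof. Condition (2) implies (D1), and it implies (D2) with $g=h$. Conversely, (D2) gives $CN_n(h,\delta)\ge d_n^{1/q}$ for all unit $h$.

If (14) fails for some $h$, then $N_n(h,\delta)=o(n)$ for each $\delta$. If (14) holds, then $\int zz^t\,d\mu$ is positive definite. So for some $\lambda>0$, all large $n$ and all unit $h$,
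$$\lambda n\le\sum_{i\le n}(z_i^th)^2\le\delta^2n+N_n(h,\delta).$$
Take $\delta^2=\lambda/2$. □

Condition (14) is condition (25) of [9]. For convergent designs with $\liminf d_n/n>0$ it is thus best possible under first moments. Under (A) it suffices for bounded and unbounded losses alike, with no growth condition on $\varphi$.

## 5. Applications

The first three examples illustrate (D2). The fourth shows the $\sqrt n$ threshold for a classical estimator. The fifth explains why we assume (A).

Example 1 (finitely many design points). Suppose that the $z_i$ take finitely many values. Given a unit vector $h$, let $f$ be its projection onto the span of those values $z$ with $|z^th|\le\delta$. There are finitely many sets of values, so $\|f\|\le\frac12$ for a suitable $\delta$ independent of $h$. Moreover $|S_n(h-f)|\le N_n(h,\delta)$. Thus (D2) holds, and the design is $1$-universal exactly when (D1) holds. The frequencies of the design points may grow at arbitrarily different rates.

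Example 2 (a decaying trend). Let $z_i=(1,i^{-s})^t/\sqrt2$ with $0<s<\frac12$. The smallest eigenvalue of $\sum z_iz_i^t$ has order $n^{1-2s}$. However, $N_n((0,1)^t,\delta)$ is bounded for each $\delta$, so (D2) fails. Hence for some bounded loss and some linear model satisfying (A), no M-estimator is consistent on this design.

Example 3 (the overlap term is needed). Let $p=q=2$. Divide the indices into three sets with counting functions of orders $n$, $n^{1/2}$ and $n^{1/3}$. Up to a common scale factor, use $(1,0)^t$ on the first set and $(0,1)^t$ on the third.

If the second set carries $(0,1/i)^t$, the design is $2$-universal. In (D2) take $g=h$ when $|h_1|>\frac12$, and $g=(0,h_2)^t$ otherwise.

If the second set carries $(1,1/i)^t$, it is not. Take a unit $h$ with $0<h_1<\delta/2$, so that $N_n(h,\delta)=O(n^{1/3})$. If $g_1\ne0$, then $|S_n(g)|^{1/2}$ has order $n^{1/2}$. If $g_1=0$, then $|S_n(g)|^{1/2}$ has only order $n^{1/4}$. But then $f_1\ne0$, and $|S_n(g)\cap S_n(f)|$ has order $n^{1/2}$.

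Example 4 (median regression). Let $Y_i=z_i\beta_0+e_i$ with $0<z_i\le1$ and $\varrho(y)=|y|$. Let the errors be i.i.d. and symmetric on $[-1,1]$, with a continuous distribution function that is strictly increasing there. This model is $2$-regular. Suppose that $z_i=1$ on an index set with counting function $b_n$. If $\liminf b_n/\sqrt n>0$, the estimator is consistent whatever the other regressors are.

If $b_n=o(\sqrt n)$, the other regressors and the error law can be chosen so that it is not. Put $n_1=0$. For $j\ge2$ give the value $1/j$ to the $m_j$ remaining indices in $(n_{j-1},n_j]$, with $n_j$ so large that
$$\sqrt{m_j}/(2j)>2(n_j-m_j)+1.$$
Choose the error law with $P(|e_1|\le1/j)\le1/(jn_j)$, and let $\beta_0=0$.

With probability bounded away from zero, these $m_j$ errors all exceed $1/j$ in absolute value and their signs sum to at least $\sqrt{m_j}$. Then, for all $|\beta|\le\frac12$,
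$$L_{n_j}(\beta)-L_{n_j}(1)\ge\sqrt{m_j}/(2j)-2(n_j-m_j)>1.$$

Example 5 (averaged identifiability is not enough). The second assertion of Theorem 2 in [9] states that, for bounded $\varphi$, consistency follows from a well-separated minimum of the limit of $L_n/n$. This is not true without a further assumption.

Take $p=1$, $\varrho(y)=y^2$, $\tau(x)=x$ and $u=\tanh$, and let $F_\theta$ be the point mass at $\theta+\frac34$. Let $z_i=1$ for $i\equiv9$ and $z_i=-1$ for $i\equiv0\pmod{10}$, and let $z_i=1/(i+1)$ otherwise. The regularity conditions of that theorem hold. For every $\beta_0$, locally uniformly in $\beta$,
$$L_n(\beta)/n\to\tfrac9{16}+\tfrac15(\tanh\beta-\tanh\beta_0)^2 .$$
This limit has a well-separated minimum at $\beta_0$. Yet for $\beta_0=0$ we have $L_n(n^2)/n\to\frac{29}{80}<\frac9{16}$, so $|\hat\beta_n|\to\infty$.

The gap is in Lemma 5 of [9]: the functions $z\mapsto\tanh(z\beta)$ are not totally bounded in the supremum norm on $[0,1]$. Our proofs use no result of [9].

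## Appendix: Maximal inequalities

Let $X_1,\dots,X_m$ be independent random monotone functions on $\mathbb R$; the direction of monotonicity may be random. Put $H_i=\sup_t|X_i(t)|$, and for fixed $z_i\in\mathbb R^p$ let
$$Z(h)=\sum_{i=1}^m\big[X_i(z_i^th)-EX_i(z_i^th)\big].$$
In our applications the $X_i$ are continuous or have finitely many realizations, so the suprema below are measurable. Part (a) is standard. Part (b) uses the offset symmetrization of Liang, Rakhlin and Sridharan [7].

**Proposition 1.** *There is a constant $K$, depending only on $p$, with the following properties.*

(a) *For $1\le q\le2$, $\ E\sup_h|Z(h)|\le K\big(\sum EH_i^q\big)^{1/q}$.*

(b) *If $H_i\le B$ and $X_i=0$ on $[-\delta,\delta]$ for all $i$, then for every $\eta>0$,*
$$E\sup_h\big(|Z(h)|-\eta N_m(h,\delta)\big)\le KB^2\eta^{-1}\log(m+1).$$

Proof. Each set $\{h:X_i(z_i^th)>s\}$ or $\{h:X_i(z_i^th)<s\}$ is a halfspace, the whole space or empty. Any $k$ such sets produce at most $(k+1)^p$ membership patterns.

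(a) The set of vectors $(X_i(z_i^th))_{i\le m}$ therefore has pseudodimension bounded in terms of $p$. For such processes the maximal inequality of Pollard [11, Sections 4 and 7] gives $E\sup|Z|\le KE(\sum H_i^2)^{1/2}$. Now use $(\sum H_i^2)^{1/2}\le(\sum H_i^q)^{1/q}$ and Jensen's inequality.

(b) Let $\zeta_i$ be independent random signs. Symmetrization gives, for either sign,
$$E\sup_h\big(\pm Z(h)-\eta N_m(h,\delta)\big)\le2E\sup_h\Big(\sum\zeta_iX_i(z_i^th)-\frac\eta2N_m(h,\delta)\Big).$$
For $s>0$ the sets $G_s^\pm(h)=\{i:\pm X_i(z_i^th)>s\}$ are disjoint and together contain at most $N_m(h,\delta)$ indices. With $\lambda=\eta/(2B)$, the expression under the last supremum is thus at most
$$\int_0^B\Big[\sum_{i\in G_s^+(h)}(\zeta_i-\lambda)+\sum_{i\in G_s^-(h)}(-\zeta_i-\lambda)\Big]ds .$$
Given the $X_i$ and $s$, each sum ranges over at most $(m+1)^p$ index sets. Since $Ee^{2\lambda(\zeta_i-\lambda)}\le1$, the expected maximum of each sum is at most $p\log(m+1)/(2\lambda)$.

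Each one-sided supremum therefore has mean at most $4pB^2\eta^{-1}\log(m+1)$. Both are nonnegative, so adding them proves (b). □
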